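# The Number of Patterns in the Quasi-Hebbian Expansion of an Arbitrary Connection Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off its diagonal, every symmetric $N\times N$ matrix is a weighted sum of outer products of binary patterns. We determine how many patterns are needed for relative accuracy $\varepsilon$, when the patterns may depend on the matrix and the weights may have either sign. For every $\eta>0$ and every matrix, $(\frac12+\eta)N\log_2(1/\varepsilon)+C_\eta N$ patterns suffice. The error can be measured uniformly over the energy landscape, or in the spectral or Frobenius norm. Thus every quadratic binary functional is, to any fixed accuracy, a weighted Hopfield model at a load independent of $N$. For $1\ll\log(1/\varepsilon)\ll N$ the constant $\frac12$ is optimal, already for the Sherrington–Kirkpatrick matrix. In this range the expansion attains the information-theoretic limit. The proof does not give an efficient algorithm.

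## 1 Introduction

Consider the energy

$$E_J(S)=-\frac1{N^2}\sum_{i,j}J_{ij}S_iS_j,\qquad S\in\{\pm1\}^N. \tag{1}$$

The diagonal only adds a constant, so connection matrices are taken symmetric with zero diagonal. A *quasi-Hebbian* matrix with $M$ patterns has the form

$$R_{ij}=\sum_{\mu=1}^M r_\mu\xi_i^\mu\xi_j^\mu\quad(i\ne j),\qquad \xi^\mu\in\{\pm1\}^N,\quad r_\mu\in\mathbb R. \tag{2}$$

Kryzhanovsky [1] showed that every connection matrix can be expanded in this way. Karandashev, Kryzhanovsky and Litinskii [2] proposed to use the expansion to study the local minima of an arbitrary functional (1) by the methods developed for the Hopfield model [3]. These methods require a finite load $\alpha=M/N$, while an exact expansion of a generic matrix has $N(N-1)/2$ terms. In [2] the number $M$ is said to depend on the accuracy, but the dependence is not given. The proposal therefore raises two questions. Is a finite load enough for every matrix? If so, which load?

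The general tool for such approximations is the cut decomposition of Frieze and Kannan [4]. With $M$ terms its error is of order $M^{-1/2}N$ times the Frobenius norm. For a Gaussian matrix this gives relative energy error $\varepsilon$ with $O(N/\varepsilon^2)$ terms. Riasanovsky and El Kazdadi [5] observed numerically that greedy expansions in sign vectors converge exponentially. Shen, Nussinov and Liu [6] studied step-by-step pattern expansions of spin glasses. We know of no earlier proof of the optimal rate, even for Gaussian matrices.

We show that for large $N$ the best worst-case accuracy at load $\alpha$ is

$$\varepsilon=4^{-(1+o(1))\alpha},\qquad\alpha\to\infty .$$

The constant has a simple meaning. The patterns hold $NM$ bits, and the matrix, to accuracy $\varepsilon$, holds about $\frac12N^2\log_2(1/\varepsilon)$ bits. The result says that almost no bit need be wasted. The natural construction, which chooses the pattern entries neuron by neuron, cannot achieve this: the last neuron would have $M$ bits with which to meet $2M$ bits of constraints.

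Section 2 states the results and proves the lower bound. Section 3 shows that random Hebb matrices have almost the largest possible entropy. Section 4 deduces the expansion of every matrix. Section 5 contains remarks.

## 2 Principal Result

Logarithms are binary. Put $d=N(N-1)/2$ and $L=\log(1/\varepsilon)$, where $0<\varepsilon<1$. We identify a connection matrix with its upper triangle in $\mathbb R^d$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. Constants $C,c>0$ are absolute unless they carry subscripts.

### 2.1 Statements

Let $\|J\|_{\rm r}$ be the sum of the Euclidean norms of the rows of $J$. Call a norm *admissible* if

$$\tfrac13\|J\|_{\rm r}\le\|J\|\le N\|J\|_{\rm op}.$$

The norms $N\|J\|_{\rm op}$ and $\sqrt N\|J\|_{\rm HS}$ are admissible. So is the energy norm $\|J\|_E=\max_S|S^TJS|$. Indeed, Khintchine's inequality gives $\|J\|_{\rm r}\le\sqrt2\max_{S,S'}S'^TJS$. Polarization bounds this maximum by $2\|J\|_E$, because the multilinear function $x^TJx$ attains its extremes over $[-1,1]^N$ at vertices.

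Fix an admissible norm. An *$\varepsilon$-expansion* of $J$ is a matrix (2) with $\|J-R\|\le\varepsilon\|J\|$.

**Theorem 1.** *For every $\eta>0$ there is $C_\eta$ such that, for all $N$, $\varepsilon$ and $J$, some matrix (2) satisfies*

$$M\le\left(\tfrac12+\eta\right)NL+C_\eta N,\qquad N\|J-R\|_{\rm op}\le\tfrac\varepsilon3\|J\|_{\rm r}.$$

*In particular, $R$ is an $\varepsilon$-expansion in all admissible norms at once.*

**Theorem 2.** *Let $J_{ij}$, $i<j$, be independent standard Gaussian variables.*

*(a) With probability at least $1-Ce^{-cN}$, every $\varepsilon$-expansion of $J$ has $M\ge d(L-C)/(N+L)$. If $L\to\infty$ and $L=o(N)$, this bound is $(\frac12-o(1))NL$.*

*(b) In the same range, fix $M=(\frac12+o(1))NL$ and suppose that an $\varepsilon$-expansion with $M$ patterns is chosen measurably for each $J$. Then its patterns can be coupled with independent uniform patterns so that the expected fraction of differing entries is $o(1)$.*

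Part (b) gives a precise sense to the uncorrelated patterns sought in [1,2]. For a spin glass, the patterns of any expansion of nearly minimal length are nearly random.

Theorem 1 also locates local minima. The energies $E_J$ and $E_R$ differ everywhere by at most $\Delta=\varepsilon\max|E_J|$. Suppose a set $\Omega$ of configurations is a well for one of them, meaning that all outside neighbours of $\Omega$ lie more than $2\Delta$ above its lowest point. Then the lowest point of the other functional in $\Omega$ is a local minimum of that functional, and the two depths differ by at most $\Delta$.

### 2.2 Proof of Theorem 2

We work on the event $\|J\|_{\rm op}\le3\sqrt N$, which has probability at least $1-Ce^{-cN}$. Let $\mathcal B$ be the $\ell_1$-ball of radius $5N^2$ in $\mathbb R^d$. By admissibility, $J\in\mathcal B$, and $J-R\in\varepsilon\mathcal B$ for every $\varepsilon$-expansion $R$.

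Fix a list of $M\le d$ patterns. Their matrices span a subspace whose intersection with $2\mathcal B$ is covered by $(5/\varepsilon)^M$ translates of $\varepsilon\mathcal B$. The volume of $2\varepsilon\mathcal B$ is at most $(C\varepsilon)^d$, and the Gaussian density is at most 1. So the probability that our event holds and this list yields an $\varepsilon$-expansion is at most

$$2^{Cd-(d-M)L}. \tag{3}$$

Summing over the $2^{NM}$ lists proves (a).

In (b), the bound (3) equals $2^{-(1-o(1))NM}$. Hence the chosen list has entropy $(1-o(1))NM$. By Marton's inequality [7], a law on $\{\pm1\}^k$ with entropy $(1-\gamma)k$ can be coupled with the uniform law so that the expected fraction of differences is at most $\sqrt\gamma$. ∎

## 3 The Case of Equal Weights

We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. The entropy of a projection is computed in its range. Each of $G,G',G_0$ is a standard Gaussian vector, independent of everything introduced before it.

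We use the following standard facts [8,9].

- For independent $X,X'$, the entropy power inequality gives $h((X-X')/\sqrt2)\ge\frac12(h(X)+h(X'))$.
- If $X$ has Fisher information matrix $\Phi$, Stam's inequality gives $h(X)\ge\frac12\log\det(2\pi e\,\Phi^{-1})$.
- A coin with probabilities $p,1-p$ has entropy at most $2\sqrt{p(1-p)}$.

### 3.1 A Gaussian estimate

Let $Z\in\mathbb R^n$ be a bounded random vector, $B$ an independent Brownian motion, and $Y_w=Z+B_w$. Let $\rho_w$ be the score of $Y_w$, that is, the gradient of its log-density evaluated at $Y_w$. The Fisher matrix $\Phi_w=\mathbb E\rho_w\rho_w^T\preceq w^{-1}$ decreases with $w$. For $w<w'$, Gaussian integration by parts gives

$$\begin{gathered}\mathbb E[\rho_w|Y_{w'}]=\rho_{w'},\qquad \mathbb E[Y_w|Y_{w'}]=Y_{w'}+(w'-w)\rho_{w'},\\ \mathbb E\,\rho_{w'}(B_{w'}-B_w)^T=-(w'-w)\Phi_{w'},\qquad \mathbb E\operatorname{Cov}(Z|Y_w)=w-w^2\Phi_w.\end{gathered}\tag{4}$$

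**Lemma 3.** *Let $0<2v\le V$ and $D=h((Y_v-Y_v')/\sqrt2)-h(Y_v)$, where the prime denotes an independent copy. Then*

$$\operatorname{tr}\big(\Phi_{2v}\,\mathbb E\operatorname{Cov}(Z|Y_V)\big)\le n+C_{v,V}\sqrt{nD}.$$

*Proof.* The score of $(Y_w-Y'_w)/\sqrt2$ is the conditional expectation of $(\rho_w-\rho_w')/\sqrt2$ given $Y_w-Y'_w$. Let $\gamma(w)$ be the squared $L^2$-distance between these two vectors. De Bruijn's identity gives $D=\frac{\log e}2\int_v^\infty\gamma(w)\,dw$. Hence some $v_0\in[v,2v]$ satisfies $\sum_{j\ge0}2^j\gamma(2^jv_0)\le2D/v$.

Fix $w=2^jv_0$ and write $\gamma=\gamma(w)$. Put

$$\psi=\rho_w+\Phi_wY_w,\qquad u=\mathbb E[\psi|Z],\qquad g=\psi-u .$$

Then $\psi-\psi'$ is within $L^2$-distance $\sqrt{2\gamma}$ of a function of $Y_w-Y_w'$.

Let $\Pi$ be the conditional expectation given $(Z,Z',B_w-B_w')$. It multiplies the squared norm of a Hermite component of degree $k$ in $B_w$ by $2^{-k}$. Since $g$ has no component of degree 0, we have $\|\Pi g\|^2\le\frac12\|g\|^2$.

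By (4), $\mathbb E\psi B_w^T=0$, so $\mathbb E[g|B_w]$ has no component of degree 0 or 1. Averaging over $Z,Z'$ first, we get $|\langle\Pi g,\Pi g'\rangle|\le\frac14\|g\|^2$. Therefore

$$2\gamma\ge\|g-g'\|^2-\|\Pi(g-g')\|^2\ge2\|g\|^2-\tfrac32\|g\|^2 ,$$

and $\|g\|\le2\sqrt\gamma$.

It follows that $u-u'$ is within $\sqrt{18\gamma}$ of a function of $Z-Z'+B_w-B_w'$. Fix a suitable value of $Z'$. Since $B_w-B_w'$ has the law of $B_{2w}$, the vector $u$ is within $\sqrt{18\gamma}$ of a function of $Y_{2w}$. Thus $\psi$ is within $7\sqrt\gamma$ of

$$\mathbb E[\psi|Y_{2w}]=(1+w\Phi_w)\rho_{2w}+\Phi_wY_{2w}.$$

Correlate the difference with $B_{2w}-B_w$, which is independent of $\psi$. By (4) and Bessel's inequality,

$$\|\Phi_{2w}-\varphi_w(\Phi_w)\|_{\rm HS}\le7\sqrt{\gamma/w},\qquad\text{where }\varphi_w(A)=(1+wA)^{-1}A.$$

The maps $\varphi_w$ form a semigroup. They are Frobenius contractions on positive semidefinite matrices, since $\varphi_w(A)-\varphi_w(A')=(1+wA)^{-1}(A-A')(1+wA')^{-1}$.

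Iterate up to $W=2^jv_0\in[V,2V]$. Then $\Phi_W$ is within $C_{v,V}\sqrt D$ of $\varphi_{W-v_0}(\Phi_{v_0})$, and the latter matrix dominates $\varphi_W(\Phi_{v_0})$. The last identity in (4) gives

$$\operatorname{tr}\big(\Phi_{v_0}\mathbb E\operatorname{Cov}(Z|Y_W)\big)\le\operatorname{tr}\big(W\Phi_{v_0}(1+W\Phi_{v_0})^{-1}\big)+C_{v,V}\sqrt{nD}.$$

The trace on the right is at most $n$. Replacing $v_0$ by $2v$ and $W$ by $V$ can only decrease the left side. ∎

### 3.2 Laws preserved by a random shift

The next statement is the main tool. It says that a law preserved by an almost independent shift of large entropy is spread along a large subspace with a short description.

Call a subspace $F\subset\mathbb R^n$ *ternary* if it is spanned by vectors in $\{0,\pm1\}^n$. There are at most $3^{n^2}$ such subspaces. We always write $q=\dim F$, and $P,Q$ for the orthogonal projections onto $F,F^\perp$.

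**Proposition 4.** *Let $0<\eta,\delta<1$, $0<\theta\le1$, $\kappa\ge1$, $n\ge n_0(\eta,\delta,\kappa)$ and $\sigma\ge\delta\sqrt n$. Let $y\in\mathbb R^n$ have finite entropy and second moment. Let $a\in\{\pm2\}^n$ be a random vector such that $y+a$ has the law of $y$ and $I(y;a)\le\kappa$. Then $y$ can be coupled with a random ternary subspace $F$ so that*

$$q\le\theta n,\qquad\mathbb Eq\ge\theta H(a)-3\eta n,\qquad I(y;F)\le n,$$

$$h(y+\sigma G)\ge h\big(Q(y+\sigma G)\,|\,F\big)+\tfrac12\mathbb Eq\,\log n-C_{\eta,\kappa}\,n. \tag{5}$$

*The same holds if the equality of laws, and all entropies and informations, are conditional on a further random variable.*

It is essential that $C_{\eta,\kappa}$ does not depend on $\delta$.

*Proof.* For the conditional version, add the further variable to every conditioning below. In this proof $O(\cdot)$ may depend on $\eta,\delta,\kappa$.

*Step 1: doubling.* A *shift* is a triple $(y_0,A,\omega)$ of the following kind. The variable $A$ is a list of finitely-valued vectors with sum $b$, the variable $\omega$ is side information, and both $y_0$ and $y_0+b$ have the law of $y$. The *defect* of the shift is $I(y_0;A,\omega)$.

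To double a shift, draw a conditionally independent copy $A'$ of $A$ given $(y_0,\omega)$, and form $(y_0+b,(A',-A),\omega)$. This is again a shift. Its defect is $h(y)-h(y_0|A,A',\omega)$, which is at most twice the old defect. The second moment of the sum also at most doubles.

Consider successive doublings $(y_k,A_k,\omega)$, with sums $b_k$ and defects at most $2^k\kappa$. Put $Z_k=2^{-k/2}b_k$. For $w>0$ and a subspace $F$ determined by $\omega$, set

$$\Gamma_k=h\big(P(Z_k+\sqrt wG)\,\big|\,Q(Z_k+\sqrt wG),y_k,\omega\big).$$

Define $\tilde\Gamma_k$ in the same way with $Z_{k+1}$ in place of $Z_k$, still conditioning on $y_k$. Then

$$\Gamma_k\le\tilde\Gamma_k\le\Gamma_{k+1}+2^{k+1}\kappa. \tag{6}$$

For the first inequality, condition on the $Q$-projections of both noisy copies and apply the entropy power inequality. For the second, drop $y_k$ from the conditioning and insert $y_{k+1}$, which costs at most the defect.

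*Step 2: a nearly Gaussian level.* Start from the shift $(y,a)$ without side information. Put

$$v=\delta^2/2,\qquad\lambda=5/(\eta\delta^2),\qquad V=3\lambda,$$

and use (6) with $F=\mathbb R^n$ and $w=v$. Since $\mathbb E|Z_k|^2\le4n$, all $\Gamma_k$ lie in an interval of length $\frac n2\log(1+4/v)$. So for fixed $k_0$ and large $n$, some $k<k_0$ satisfies $\tilde\Gamma_k-\Gamma_k\le n\log(1+4/v)/k_0$.

Let $\Phi=\Phi(y_k)\preceq\delta^{-2}$ be the Fisher matrix of $Z_k+\delta G$ given $y_k$. Write $|z|_\Phi^2=z^T\Phi z$ and $Y=Z_k+\sqrt VG$. Apply Lemma 3 given $y_k$, and then Jensen's inequality. If $k_0=k_0(\eta,\delta)$ is large enough, we obtain

$$\mathbb E\big|Z_k-\mathbb E[Z_k|Y,y_k]\big|_\Phi^2\le2n. \tag{7}$$

*Step 3: return to a single step.* Write $A_k=(a_1,\dots,a_t)$ with $t=2^k$. Each $a_s$ has the law of $a$ or of $-a$. The construction gives

$$H(A_{i+1}|y_{i+1})\ge2H(A_i|y_i)-2^{i+1}\kappa ,$$

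so $H(A_k|y_k)\ge tH(a)-O(1)$. For the rest of this step, conditioning on $y_k$ is implicit. We have

$$\sum_sH(a_s)-H(A_k)=O(1),\qquad H(a_s)\ge H(a)-O(1), \tag{8}$$

where $H(a)$ still denotes the entropy in the statement.

For each $s$ choose a random variable $U_s$ that minimizes, to within 1,

$$\mathbb E\big|a_s-\mathbb E[a_s|U]\big|_\Phi^2+\lambda I(a_s;U).$$

Generate each $U_s$ from $(a_s,y_k)$ with independent randomness. Comparison with a constant $U$ gives $I(a_s;U_s)\le\eta n$. Put $c_s=a_s-\mathbb E[a_s|U_s]$. For any random variable $\Theta$, comparison with $U=(U_s,\Theta)$ gives

$$\mathbb E\big|\mathbb E[c_s|U_s,\Theta]\big|_\Phi^2\le\lambda I(a_s;\Theta|U_s)+1. \tag{9}$$

First take $\Theta=(a_{s'},U_{s'})$ with $s'\ne s$. By (8), the right side of (9) is $O(1)$. Hence $\mathbb E\,c_s^T\Phi c_{s'}=O(\sqrt n)$.

Next take $\Theta=(Y,U_1,\dots,U_t)$. By (8) and the capacity bound for the Gaussian channel,

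$$\sum_sI(a_s;\Theta|U_s)\le I(A_k;Y|U_1,\dots,U_t)+O(1)\le n/\lambda+O(1).$$

The vector $c=t^{-1/2}\sum_sc_s$ differs from $Z_k$ by a function of $\Theta$. So (7) and (9) give

$$\mathbb E|c|_\Phi^2\le2n+\sum_s\mathbb E\big|\mathbb E[c_s|\Theta]\big|_\Phi^2\le3n+O(1).$$

The cross terms in $\mathbb E|c|^2_\Phi$ are $O(\sqrt n)$. Therefore some $s$ satisfies

$$\mathbb E|c_s|_\Phi^2\le4n,\qquad H(a_s|U_s,y_k)\ge H(a)-\eta n-O(1). \tag{10}$$

*Step 4: the subspace.* Fix the value of $(U_s,y_k)$. Let $\nu$ be the conditional law of $a_s$, and $\Sigma$ its covariance. At least $H(\nu)-\eta n$ coordinates have entropy at least $\eta$ given the preceding coordinates. Keep a fraction $\theta$ of them, rounded down. Call this set $\mathcal J$ and its size $q$. By (10), $q$ has the two required properties.

Each coordinate in $\mathcal J$ has mean conditional variance at least $4\eta^2$ given the preceding ones. Linear prediction cannot do better, so $\det\Sigma_{\mathcal J\mathcal J}\ge(4\eta^2)^q$.

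Let $\Lambda$ be an $n\times q$ matrix with independent columns distributed as $(a'-a'')/4$, where $a',a''$ are independent with law $\nu$. These columns are ternary, centred, and have covariance $\Sigma/8$. The Cauchy–Binet formula and expansion of the determinant give

$$\mathbb E\det(\Lambda^T\Lambda)\ge\mathbb E(\det\Lambda_{\mathcal J})^2=q!\,\det(\Sigma_{\mathcal J\mathcal J}/8)\ge q!\,(\eta^2/2)^q .$$

Hadamard's inequality gives $\mathbb E\det(\Lambda^T\Phi\Lambda)\le(\operatorname{tr}\Phi\Sigma/8)^q$. Thus some realization of $\Lambda$ has rank $q$ and spans a subspace $F$ with

$$\det(\Phi|_F)=\frac{\det(\Lambda^T\Phi\Lambda)}{\det(\Lambda^T\Lambda)}\le\frac1{q!}\Big(\frac{\operatorname{tr}\Phi\Sigma}{4\eta^2}\Big)^q\le\exp\frac{\operatorname{tr}\Phi\Sigma}{4\eta^2}.$$

Here $\Phi|_F$ is the restriction of the quadratic form to $F$. By (10),

$$\mathbb E\log\det(\Phi|_F)\le2n/\eta^2. \tag{11}$$

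Now redraw $F$ from its conditional law given $y_k$, independently of $b_k$. This preserves (11), and $\Phi$ becomes the Fisher matrix of $Z_k+\delta G$ given $(y_k,F)$.

*Step 5: doubling up to scale $\sqrt n$.* Given $b_k$, draw $\omega$ as a conditionally independent copy of $(y_k,F)$. From now on $F$ denotes the second component of $\omega$. The triple $(y_k,b_k,\omega)$ is a shift of defect at most $2^k\kappa$. Restart the doubling from it, with this $F$ and $w=\delta^2$.

Apply Stam's inequality on each translate of $F$, and use the concavity of $\log\det$. By (11), the entropy in the definition of $\Gamma_k$ is at least $-n/\eta^2$ if $y_k$ is omitted from the conditioning. Hence $\Gamma_k\ge-n/\eta^2-2^k\kappa$.

Continue to the level $j$ with $n/(2\kappa)<2^j\le n/\kappa$. By (6), $\Gamma_j\ge-n/\eta^2-2n$. Rescale by $2^{j/2}$, and add independent noise to raise its level from $2^{j/2}\delta$ to $\sigma$. This gives

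$$h\big(P(b_j+\sigma G)\,\big|\,Q(b_j+\sigma G),y_j,\omega\big)\ge\tfrac12\mathbb Eq\log n-C_{\eta,\kappa}n .$$

The vector $y^*=y_j+b_j$ has the law of $y$. The chain rule and the last bound give (5) for the pair $(y^*,F)$. Finally,

$$I(y^*;F)\le h(y)-h(y_j|A_j,\omega)\le2^j\kappa\le n. \qquad∎$$

### 3.3 Decoding one neuron

From here on we fix $0<\eta<1/10$, then a large even integer $\ell$ depending on $\eta$, and then take $N$ large depending on both. Put

$$\delta=2^{-\ell},\qquad\alpha=\ell/2,\qquad\sigma=\delta\sqrt N.$$

Let $\Xi$ be a uniform $n\times m$ sign matrix with columns $\xi^\mu$. Let $x\in\{\pm1\}^m$ be uniform and independent of $\Xi$. We think of $x$ as the pattern entries of a new neuron, so that $\Xi x$ is its row of Hebb couplings.

**Lemma 5.** *Suppose $n\le N$ and $\eta\alpha N\le m\le\alpha n$. Let $F$ be a random ternary subspace with $q\le(\frac12-4\eta)n$ and $I(x;\Xi,F)\le n$. Then*

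$$I\big(x;Q(\Xi x+\sigma G)\,\big|\,\Xi,F\big)\ge(1-\eta)m-2n.$$

*Proof.* Put $\zeta=\sigma QG+\sqrt mPG$ and $z=\Xi x+\zeta$. We have $H(x|\Xi,F)\ge m-n$ and

$$I(x;Pz|Qz,\Xi,F)\le\frac{\log e}{2m}\,\mathbb E|\Xi x|^2\le n.$$

So it suffices to prove $H(x|z,\Xi,F)\le\eta m$. Suppose this fails.

Choose $\mu\in\{1,\dots,m\}$ uniformly, and put

$$\beta=(\mu,\xi^1,\dots,\xi^{\mu-1},F),\qquad y=\zeta+\sum_{\nu<\mu}x_\nu\xi^\nu .$$

Revealing $x$ from its last coordinate to its first, we get $H(x_\mu|\,y+x_\mu\xi^\mu,\xi^\mu,\beta)>\eta$. Draw an independent sample $x_\mu'$ from this conditional law. The event $\mathcal A=\{x_\mu'\ne x_\mu\}$ has probability at least $\eta^2/2$.

Put $a=2x_\mu\xi^\mu$. Exchanging $x_\mu$ and $x'_\mu$ shows that $y$ and $y+a$ have the same law given $\beta$ and $\mathcal A$. Before conditioning on $\mathcal A$, the chain rule gives

$$I(y;\xi^\mu|\beta)\le\frac{I(x;\Xi|F)}m\le1,\qquad H(\xi^\mu|\beta)=\frac{H(\Xi|F)}m\ge n-\frac{2n^2}m .$$

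The last inequality uses that $F$ is ternary. The sign $x_\mu$ and the indicator of $\mathcal A$ carry at most two bits. So under the law conditioned on $\mathcal A$, which we use from now on,

$$I(y;a|\beta)\le6/\eta^2,\qquad H(a|\beta)\ge n-C_\eta n/\ell .$$

Since $\eta N\le n\le N$, we have $\sigma\ge\delta\sqrt n$ and $\log(\sqrt n/\sigma)\ge\ell-C_\eta$. Apply Proposition 4 with $\theta=1$, and bound the projected entropy in (5) below by that of the noise. This gives

$$h(y+\sigma G'|\beta)\ge n\log\sigma+(1-3\eta)n\ell-C_\eta n .$$

On the other hand, given $\beta$, the vector $y-\zeta$ takes at most $2^m\le2^{n\ell/2}$ values. The vector $(\sigma Q+\sqrt mP)^{-1}(\zeta+\sigma G')$ has second moment at most $C_\eta n$. Hence

$$h(y+\sigma G'|\beta)\le\frac{n\ell}2+n\log\sigma+\big(\tfrac12-4\eta\big)n\log\frac{\sqrt m}\sigma+C_\eta n\le n\log\sigma+(1-4\eta)n\ell+C_\eta n\log\ell .$$

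For large $\ell$ the two bounds contradict each other. ∎

### 3.4 Information in a Hebb matrix

Let $X$ be the part of $\Xi\Xi^T$ above the diagonal. Put $Y=X+\sigma G'$ and $\mathcal I(n,m)=I(\Xi;Y)$.

**Proposition 6.** *With the parameters fixed in Section 3.3, $\mathcal I(N,\alpha N)\ge(1-C\eta)\ell d$.*

*Proof.* We add patterns and neurons alternately. Whatever information the new patterns fail to contribute will be contributed by the new neuron.

Put $u(n,m)=H(\xi^m|Y)$. Revealing one pattern reduces the system to one with $m-1$ patterns. Hence $u$ is nondecreasing in $m$, and $\mathcal I(n,m)-\mathcal I(n,m-1)=n-u(n,m)$. Therefore

$$\mathcal I(n,m)-\mathcal I(n,m-\alpha)\ge\alpha\big(n-u(n,m)\big). \tag{12}$$

A new neuron adds the row $y=\Xi x+\sigma G_0$, so

$$\mathcal I(n+1,m)-\mathcal I(n,m)=h(y|Y)-h(\sigma G_0)\ge0. \tag{13}$$

Let $\iota(n,m)=I(\xi^m;y|Y)$. Since $u(n+1,m)\le u(n,m)-\iota(n,m)+1$, we have $\sum_{n<N}\iota(n,m)\le N$ for each $m$. Averaging over $0\le j\le\eta N$, we find $j$ such that the numbers $m_n=\alpha(n-j)$ satisfy

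$$\sum_{j<n<N}\iota(n,m_n)\le N/\eta .$$

Call $n<N$ *good* if $n\ge2\eta N$ and $\iota(n,m_n)\le\eta^{-2}$. All but $3\eta N$ values of $n$ are good.

Fix a good $n$, and write $m=m_n$ and $u=u(n,m)$. Flipping $x_m$ adds $a=-2x_m\xi^m$ to $y$ and preserves its law given $Y$. Also $I(y;a|Y)\le\eta^{-2}+1$ and $H(a|Y)\ge u$. Apply Proposition 4 given $Y$, with $\theta=\frac12-4\eta$. It produces a subspace $F$ with $\mathbb Eq\ge u/2-7\eta n$.

Draw $F$ from $(y,Y)$ using independent randomness. Then $I(x;\Xi,Y,G_0,F)\le I(y;F|Y)\le n$. Conditioning on $(\Xi,G_0)$ and using Lemma 5, we get

$$h\big(Q(y+\sigma G)|F,Y\big)\ge h\big(Q(\Xi x+\sigma G)|\Xi,F\big)-n\ge(n-\mathbb Eq)\log\sigma+(1-\eta)m-3n .$$

Doubling the noise variance raises entropy by at most $n/2$, so $h(y|Y)\ge h(y+\sigma G|Y)-n/2$. Now (5) and (13) yield

$$\mathcal I(n+1,m)-\mathcal I(n,m)\ge(1-\eta)m+\ell\,\mathbb Eq-C_\eta n\ge m+\alpha u-C\eta\ell N .$$

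Add (12). The unknown quantity $u$ cancels, and

$$\mathcal I(n+1,m_n)-\mathcal I(n,m_{n-1})\ge\ell n-C\eta\ell N .$$

Sum over the good $n$. All other increments are nonnegative. ∎

## 4 The Case of an Arbitrary Matrix

Proposition 6 says that there are many well-separated Hebb matrices. Their neighbourhoods may still fill only a fraction $2^{-C\eta\ell d}$ of the relevant volume. We now pass from this small set to every matrix.

### 4.1 Two elementary expansions

The *cost* of a matrix is the least number of patterns in an exact expansion (2). Cost is subadditive and is unchanged by nonzero scaling.

If $\xi,\xi'$ differ only in coordinate $i$, then $\frac12(\xi\xi^T-\xi'\xi'^T)$ is supported on row and column $i$, where it can have any prescribed signs. A ternary row is the average of two sign rows, so it costs at most 4. Binary expansion of the entries gives the following.

**Lemma 7.** *An integer matrix with entries of modulus below $2^b$, supported on $k$ rows and the corresponding columns, has cost at most $4bk$. In particular, the pattern matrices span $\mathbb R^d$, and every matrix has cost at most $d$.*

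The next lemma removes any sparsity or inhomogeneity of a matrix at bounded load.

**Lemma 8.** *For every $J\neq0$ there is $R$ of cost at most $CN$ such that, with $s=C\|J\|_{\rm r}N^{-3/2}$,*

$$\|J-R\|_{\rm op}\le s\sqrt N,\qquad\sum_{i<j}e^{|J_{ij}-R_{ij}|/s}\le Cd .$$

*Proof.* First, any linear combination of $k$ matrices $uv^T+vu^T$ with ternary $u,v$ has cost $O(k+N)$ once its diagonal is deleted. Indeed, each such matrix is constant on the blocks formed by the nine level sets of $(u,v)$. So it is a combination of boundedly many matrices $ww^T$ with $w\in\{0,1\}^N$. With $\xi=2w-\mathbf 1$,

$$4ww^T=\xi\xi^T+\mathbf 1\mathbf 1^T+(\xi\mathbf 1^T+\mathbf 1\xi^T).$$

All the bracketed terms combine into one matrix with entries $z_i+z_j$. Off the diagonal, this is a sum of $N$ matrices that are constant on one row and column, so it costs $O(N)$.

Second, we use Kashin's representation [10]. For every $n$ there is an $n\times Cn$ sign matrix $\Psi$ with $\|\Psi\|_{\rm op}\le C\sqrt n$ and $\|\Psi^Tu\|_1\ge n|u|$ for all $u$. (A random sign matrix has both properties, by concentration and a net argument.) By duality, every $t\in\mathbb R^n$ equals $\Psi z$ for some $z$ with $\|z\|_\infty\le|t|/n$.

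Normalize $\|J\|_{\rm r}=N^{3/2}$ and order the neurons by decreasing row norm. Column $j$ then has norm at most $N^{3/2}/j$. Let $J^+$ be the upper triangular part of $J$.

For each power of two $n\le N$, take the block of rows $n\le i<2n$ of $J^+$. In the last block, discard the superfluous rows of $\Psi$. The columns of a block have norm at most $N^{3/2}/n$. Represent each as $\Psi z$, and round every coefficient, independently and without bias, to an adjacent multiple of $n^{-1/2}$.

The rounded coefficients have $O(\log(2N/n))$ binary digits. So the rounded matrix $\tilde J^+$ is a combination of

$$\sum_nO\big(n\log(2N/n)\big)=O(N)$$

matrices $uv^T$ with ternary $u,v$. Let $R$ be the off-diagonal part of $\tilde J^++(\tilde J^+)^T$. Its cost is $O(N)$.

For unit vectors $u,v$, Hoeffding's inequality and the bound on $\|\Psi\|_{\rm op}$ show that $u^T(\tilde J^+-J^+)v$ is subgaussian with an absolute constant. A net argument gives the spectral bound with probability at least $2/3$. Markov's inequality gives the exponential bound with probability at least $2/3$. ∎

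### 4.2 Covering the torus

Call a matrix *moderate* if it lies within Euclidean distance $\delta\sqrt d$ of the cube $[-\ell^2,\ell^2]^d$. Let $\mathcal R$ be the set of moderate matrices of cost at most $(\frac12+C\sqrt\eta)N\ell$. We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$.

**Proposition 9.** *There are $T=\ell\delta^{-2}$ matrices $D_1,\dots,D_T$, with entries in $\delta\mathbb Z\cap[0,1)$, such that every point of $\mathbb T^d$ is within $C\delta\sqrt d$ of some $D_t+\mathcal R$.*

*Proof.* We construct a nearly uniform point of the torus close to $\mathcal R$, and then take translates.

*Step 1: Hebb matrices modulo 1.* Let $X_0=X/\sqrt N$, where $X$ is the Hebb matrix of $\alpha N$ random patterns on $N$ neurons. Round $X_0$ down to $\delta\mathbb Z^d$. By the Gaussian capacity bound, $Y$ carries at most $d$ bits about $\Xi$ given the rounded matrix. So the rounded matrix has entropy at least $\mathcal I(N,\alpha N)-d$. Its integer parts have entropy $O(d\log\ell)$.

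Add a uniform vector from $[0,\delta)^d$ and reduce modulo 1. By Proposition 6, the resulting point $W\in\mathbb T^d$ has $h(W)\ge-C\eta\ell d$.

*Step 2: removing concentrated rows.* Let $f_i$ be the conditional density of the row $W_i=(W_{ij})_{j<i}$ given the earlier rows. Put $m'=\lceil\sqrt\eta N\ell\rceil$, and call row $i$ *bad* if $f_i(W_i)>2^{m'/2}$.

We have $\sum_i\mathbb E\log f_i(W_i)=-h(W)$, and each $\log f_i(W_i)$ has negative part of mean at most 1. So the expected number of bad rows is at most $C\sqrt\eta N$.

Replace each bad row by a fresh uniform row, and call the result $\tilde W$. Given the earlier rows of $W$ and $\tilde W$, the row $\tilde W_i$ has density at most $2^{m'/2}+1$.

*Step 3: smoothing.* Let $\Xi'$ be an independent uniform $N\times m'$ sign matrix, and $w=\sqrt{\ell/m'}$. Let $X_1$ be the off-diagonal part of $w\,\Xi'\Xi'^T$, and put

$$U=\tilde W+X_1+\delta G\pmod 1.$$

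Let $g_i$ be the density of $U_i$ given the earlier rows of $W,\tilde W,\Xi'$ and $G$. By the chain rule and Jensen's inequality,

$$h(U)\ge-\sum_i\log\mathbb E\int g_i^2 .$$

The integral is the density at zero of the difference of two conditionally independent copies of $U_i$. Let $x,x'$ be the two copies of row $i$ of $\Xi'$, and let $r$ be their Hamming distance. The event $r<m'/10$ has probability at most $2^{-m'/2}$. By Step 2, it contributes at most 2.

Now fix $x,x'$ with $r\ge m'/10$, and average over the earlier rows $\Xi'_{<i}$. The coordinates of $w\,\Xi'_{<i}(x-x')+\sqrt2\,\delta G'$ are independent. Modulo 1, each has Fourier coefficients

$$\cos^r(4\pi kw)\,e^{-4\pi^2\delta^2k^2},\qquad k\in\mathbb Z .$$

Bound their moduli by replacing $r$ with $m'/10$, and let $N\to\infty$. By dominated convergence, the sum over $k\ne0$ has limit at most $\sum_{k\ne0}e^{-7k^2\ell}<\delta^2$. So for large $N$ each coordinate has density at most $1+\delta^2$. Consequently

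$$\mathbb E\int g_i^2\le2+(1+\delta^2)^N,\qquad h(U)\ge-C\delta^2d. \tag{14}$$

*Step 4: volume.* Let $R$ be $X_0+X_1$ plus the correction $\tilde W-W$, taken modulo 1 and rounded down to $\delta\mathbb Z\cap[0,1)$. By Lemma 7, the cost of $R$ is at most $\alpha N+m'$ plus $4\ell$ for each bad row.

The entries of $X_0+X_1$ are subgaussian with variance parameter $3\ell/2$, so $\mathbb E(|R_{ij}|-\ell^2)_+^2\le\delta^2/10$. The distance from $U$ to $R$ on the torus is at most $2\delta\sqrt d+\delta|G|$. By Markov's inequality, with probability at least $1/2$ we have $R\in\mathcal R$ and this distance is at most $4\delta\sqrt d$.

Let $\mathcal N$ be the $4\delta\sqrt d$-neighbourhood of $\mathcal R$ in the torus. The relative entropy of $U$ with respect to the uniform law is $-h(U)$, so

$$-h(U)\ge\tfrac12\log(1/\operatorname{vol}\mathcal N)-1 .$$

By (14), $\operatorname{vol}\mathcal N\ge e^{-C\delta^2d}$.

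The uniform law on $\mathbb T^d$ is a 1-Lipschitz image of Gaussian measure. By Gaussian concentration [11], the $C\delta\sqrt d$-neighbourhood $\mathcal N'$ of $\mathcal R$ has volume at least $1-e^{-\delta^2d}$.

*Step 5: translates.* Take $T$ independent uniform translates of $\mathcal N'$. They all miss a given point with probability at most $e^{-\ell d}$. The grid $\delta\mathbb Z^d/\mathbb Z^d$ has $2^{\ell d}$ points, so some choice of translates covers the grid. Rounding the translation vectors and an arbitrary point to the grid adds at most $2\delta\sqrt d$ to the distance. ∎

### 4.3 Proof of Theorem 1

We first describe one round of approximation. Let $K$ be a nonzero matrix, scaled so that $|K|=\sqrt d$. Then $\|K\|_{\rm r}\le N^{3/2}$. By Lemma 8, subtracting a matrix of cost $CN$ leaves a matrix $K'$ with $\sum_{i<j} e^{|K'_{ij}|/C}\le Cd$. For large $\ell$, the matrix $K'$ is moderate.

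By Proposition 9, there are an index $t$, a matrix $R\in\mathcal R$ and an integer matrix $Z$ such that

$$|K'-D_t-R-Z|\le C\delta\sqrt d .$$

Since $K'$ and $R$ are moderate, $Z$ is within $C\delta\sqrt d$ of the cube $[-3\ell^2,3\ell^2]^d$. Truncate its entries to this range. The last bound persists with a larger $C$, and by Lemma 7 the truncated matrix costs $O(N\log\ell)$.

Undoing the scaling, we have shown that every matrix can be written as

$$K=sD_t+R^*+K^*,\qquad\operatorname{cost}R^*\le\big(\tfrac12+C\sqrt\eta\big)N\ell,\qquad|K^*|\le C2^{-\ell}|K|, \tag{15}$$

with a real number $s$.

Now let $J$ be arbitrary. One application of Lemma 8 leaves a remainder $K$ with $|K|\le C\|J\|_{\rm r}/\sqrt N$. Apply (15) $k$ times, each time to the current remainder, and then apply Lemma 8 once more. The total approximation $R$ satisfies

$$N\|J-R\|_{\rm op}\le C(C2^{-\ell})^k\|J\|_{\rm r}.$$

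This is at most $\frac\varepsilon3\|J\|_{\rm r}$ for $k=\lceil(L+C)/(\ell-C)\rceil$.

The same matrices $D_1,\dots,D_T$ serve in every round. Their multiples combine into one linear combination, whose cost is at most $4\ell NT$ whatever the value of $k$. Therefore

$$M\le k\big(\tfrac12+C\sqrt\eta\big)N\ell+4\ell NT+CN\le\big(\tfrac12+C\sqrt\eta\big)NL+C_\eta N,$$

because $\ell$ and $T$ depend only on $\eta$.

This proves the bound for $N\ge N_0(\eta)$. For smaller $N$, an exact expansion has at most $d\le C_\eta N$ patterns. Renaming $\eta$ completes the proof. ∎

## 5 Discussion and Conclusions

The representation required by the programme of [2] exists. Every quadratic binary functional is uniformly close to a weighted Hopfield functional of finite load. At large load, each further unit of $\alpha$ improves the accuracy by a factor of four on the exponential scale, and a spin glass allows no faster rate. Unequal weights have two roles in the construction. They separate the successive scales, and they let one fixed family of patterns be reused at all scales.

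The result has three limits.

- The patterns depend on $J$ and some weights are negative. So the theorem does not justify applying the equations of [2], derived for independent patterns, to an arbitrary matrix. The closeness to randomness in Theorem 2(b) is too weak for that purpose.
- The proof gives no efficient way to find the expansion, and $C_\eta$ is very large.
- When $L$ is comparable to $N$, Theorem 1, the bound $M\le d$ and Theorem 2 determine the worst-case number of patterns only within a factor $2+o(1)$.

We end with related work and the sources of the methods. Exact decompositions into few sign vectors were studied by Kueng and Tropp [12]. Proposition 6 concerns matrix factorization of extensive rank, for which Barbier, Camilli, Ko and Okajima [13] proposed a phase diagram. The Hermite argument in Lemma 3 goes back to Brown's proof of the central limit theorem [14]. Stability of the entropy power inequality under log-concavity is studied in [15]. Proposition 4 is in the spirit of Hochman's inverse theorem for entropy [16], and its conditionally independent copies come from Tao's entropic sumset theory [17]. Adding one pattern or one neuron at a time is the cavity method. In Proposition 9, Step 3 is a form of the leftover hash lemma [18], and Step 5 is the random covering argument used by Lautemann [19].
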